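# Second order cone representability has no finite list of excluded minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pataki showed that one $2\times2$ system, with a free parameter, is a minor of every badly behaved semidefinite system. We ask whether small minors can also explain why a convex cone cannot be written with small conic constraints. Call $C$ a *minor* of a cone $W$ if it is a projection of a linear preimage of a product of copies of $W$.

For all $d$ and $k$ we construct a closed convex cone $W$, which is a spectrahedral shadow, with two properties. Every minor of $W$ of dimension at most $d$ is second order cone representable. Yet $W$ has no representation by semialgebraic cones of dimension at most $k$.

Hence excluded minors of bounded dimension cannot characterize second order cone representability, or semidefinite representability with blocks of any fixed order at least two. We also obtain infinitely many spectrahedral shadows, none of which can be represented by all the others together.

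*Key words:* excluded minors; second order cone; spectrahedral shadow; semidefinite extension degree

*MSC subject classification:* Primary: 90C22, 90C25; secondary: 14P10, 52A20

## 1 Introduction. The main results

Pataki [13] proved that changes of coordinates and deletions reduce every badly behaved semidefinite system to a system with one variable and $2\times 2$ matrices. However large the system is, a failure of strong duality always leaves the same small trace.

A conic program can also be bad in another sense: it may be impossible to rewrite with small cones. Do such programs look the same, too? We show that they do not, even under a very generous notion of minor.

**Definition 1.** Let $\mathcal K$ be a family of closed convex cones. A cone $C$ is *$\mathcal K$-representable* if
$$C=\{\,x\mid \exists y:\ \Lambda(x,y)\in K_1\times\dots\times K_N\,\}\tag{1.1}$$
for a linear map $\Lambda$ and some $K_1,\dots,K_N\in\mathcal K$. We say that $C$ is

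- a *minor* of $K$, if we can take $\mathcal K=\{K\}$;
- *second order cone (SOC) representable*, if we can take $\mathcal K=\{\mathcal S^2_+\}$;
- a *spectrahedral shadow*, if we can take $\mathcal K=\{\mathcal S^1_+,\mathcal S^2_+,\dots\}$.

Here $\mathcal S^n_+$ is the cone of $n\times n$ positive semidefinite matrices. The number $N$ is not restricted.

**Definition 2.** A family of closed convex cones is *tame* if its members are definable in one o-minimal expansion of the real field [6].

The reader may think of semialgebraic cones. By [20], a family of these stays tame if we add exponential cones, power cones and $p$-cones.

Two examples suggest that an excluded minor theorem might hold.

**Example 1.** A closed convex cone is polyhedral if all its sections of dimension at most three are (Klee [11]). So when a cone is not $\{\mathbb R_+\}$-representable, a three dimensional minor proves it.

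**Example 2.** The cone
$$\left\{m\in\mathbb R^5\ \middle|\ \begin{pmatrix}m_0&m_1&m_2\\ m_1&m_2&m_3\\ m_2&m_3&m_4\end{pmatrix}\succeq0\right\}$$
is not SOC representable [1]. It is a minor of $\mathcal S^n_+$ for all $n\ge3$, and of all larger Hankel cones. So it explains why none of these is SOC representable.

Our main result shows that no list of such examples of bounded dimension is complete.

**Theorem 1.** *For all positive integers $d$ and $k$ there is a closed convex cone $W$ with the following properties.*

1. *$W$ is a spectrahedral shadow.*
2. *Every semialgebraic set $X\subseteq W$ of dimension at most $d$ lies in an SOC representable cone $W'\subseteq W$. Every minor of $W$ of dimension at most $d$ is SOC representable.*
3. *$W$ is not representable by any tame family of cones of dimension at most $k$.*

In particular, a cone may need arbitrarily large semidefinite blocks, while $2\times2$ blocks suffice for all its sections and projections of dimension at most $d$.

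**Corollary 1.** *Let $\mathcal K$ be a tame family of cones of bounded dimension which represents $\mathcal S^2_+$. There is no list $\mathcal L$ of cones of bounded dimension, finite or infinite, such that a closed spectrahedral shadow is $\mathcal K$-representable exactly when it has no minor in $\mathcal L$.*

This applies to $\mathcal K=\{\mathcal S^n_+\}$ for every $n\ge2$. By Example 1, such a list does exist for $n=1$.

The next result contrasts with the graph minor theorem [14].

**Corollary 2.** *There are closed spectrahedral shadows $W_1,W_2,\dots$ such that no $W_i$ is representable by $\{\mathcal S^2_+\}\cup\{W_j\mid j\ne i\}$. Hence every finite partial order embeds in the minor order on closed spectrahedral shadows.*

The bound on the dimension in $\mathcal K$ matters. We do not decide whether the class of *all* spectrahedral shadows has excluded minors of bounded dimension. Also, our construction is not explicit, and we do not estimate $\dim W$.

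The proof has three ingredients. The cone $W$ is invariant under a large group of diagonal scalings, and its coordinates are indexed by exponents $\alpha\in\mathbb Q^r$.

First, a representation by small cones would force $W$ to contain the Laplace transform of every signed measure whose $k$ dimensional marginals are nonnegative. Second, a $d$ dimensional subset of $W$ uses, piecewise, only $d$ directions of the group. Its SOC relaxations then essentially multiply points by $e^{\psi(\alpha)}$, where $\psi$ is a convex function of $d$ linear forms. Third, a random cubic form separates one of these Laplace transforms from *all products* of such multipliers.

**Literature review** Fawzi [8] proved that $\mathcal S^3_+$ is not SOC representable. Averkov [1] and Saunderson [16] obtained lower bounds on block sizes from neighborliness. These results use the factorization theorem of [9]. Scheiderer [17] found convex semialgebraic sets that are not spectrahedral shadows. Bodirsky, Kummer and Thom [3] found more, using positive maps and monomial substitutions. Section 3 is close in spirit to [3, 17].

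In the positive direction, Scheiderer [18] proved that closed convex semialgebraic sets in the plane are SOC representable. He also announced this for smooth bodies of positive curvature. Section 4 adapts his use of small neighborhoods and binomial squares, and the localization of Helton and Nie [10], to neighborhoods of noncompact orbits. The cone $S(A)$ below is the dual of the signomial cone of [4].

The model for Theorem 1 is Erdős's construction of graphs with large girth and chromatic number [7]. Neyman [12] proved a related nonlocality result for subspaces of $L_p$. We know of no earlier result of this kind for conic representations.

**Organization** Section 2 constructs $W$. Section 3 proves part (3) of Theorem 1. Section 4 proves the other two parts and the corollaries. Two technical lemmas are proved in the Appendix.

**Notation, and preliminaries** Let $A\subset\mathbb Q^r$ be finite. We view $m\in\mathbb R^A$ as a function on $A$, and restrict functions on $\mathbb R^r$ to $A$ without comment. Products, exponentials and logarithms of vectors are taken componentwise. The space of affine functions is $\mathrm{Aff}$.

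Let $S(A)$ be the set of $m\ge0$ with
$$m_\alpha\le\prod_i m_{\alpha_i}^{w_i}$$
whenever $\alpha\in A$ is a convex combination $\sum w_i\alpha_i$, with all $w_i>0$, of affinely independent points of $A$. These are finitely many inequalities with rational weights, so $S(A)$ is closed and SOC representable [2].

The positive elements of $S(A)$ are exactly the vectors $e^\psi$ with $\psi:\mathbb R^r\to\mathbb R$ convex. By the arithmetic-geometric mean inequality, every element of $S(A)$ is itself the restriction of a convex function.

When $0\in A=-A$, define
$$J(\psi)=\frac1{|A|}\sum_{\alpha\in A}\psi(\alpha)-\psi(0),\qquad \omega(m)=J(\log m)\quad(m>0).$$
The functional $J$ vanishes on $\mathrm{Aff}$ and is nonnegative on convex functions. If $\pi$ is linear, $\varphi$ is convex, and $\ell$ is an affine function supporting $\varphi$ at $0$, then
$$0\le\varphi-\ell\le|A|\,J(\varphi\circ\pi)\quad\text{on }\operatorname{conv}\pi A.\tag{1.2}$$
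Indeed, $J(\varphi\circ\pi)$ is the average of the nonnegative numbers $(\varphi-\ell)(\pi\alpha)$.

Finally, $\mathcal Z_d$ is the set of finite sums of functions $f\circ\Pi$, where $\Pi:\mathbb R^r\to\mathbb R^d$ is linear and $f:\mathbb R^d\to\mathbb R$ is convex. It contains $\mathrm{Aff}$.

## 2 The construction of the cone

Fix $d$ and $k$. We may assume $k\ge2$. The following lemma, proved in the Appendix, is the source of the gap between low and high dimension.

**Lemma 1.** *There are an integer $r$, a finite set $A=-A\subset\mathbb Q^r$ containing $0$, a vector $P\in\mathbb R^A$, and a signed measure $\rho$ on $\mathbb R^r$, such that the following hold.*

1. *The convex hull of $A$ is a cube $Q=[-R,R]^r$ with $R\ge2$ an integer. The vector $P$ is nonnegative on the boundary of $Q$ and positive at its vertices.*
2. *$\langle P,e^\psi\rangle\ge e^{\psi(0)}$ for all $\psi\in\mathcal Z_d$.*
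3. *The measure $\rho$ has total mass one, and $|\rho|$ has all exponential moments. The image of $\rho$ under any linear map to $\mathbb R^k$ is nonnegative.*
4. *The function $\Phi(\alpha)=\int e^{\langle\alpha,w\rangle}d\rho(w)$ satisfies $\langle P,\Phi\rangle<0$.* $\square$

Write $S=S(A)$, and let $S^\circ$ be the set of its positive elements. On each two dimensional subspace, $\Phi$ is the Laplace transform of a probability measure. So $\log\Phi$ is convex and $\Phi\in S^\circ$.

Choose $\theta\in(0,1)$ with $A\cap\operatorname{int}Q\subseteq\theta Q$. Let $\psi$ be convex with $\psi(0)=0$, and put $\hat\psi=\max_Q\psi$. Then $|\psi|\le\hat\psi$ on $Q$, and $\psi\le\theta\hat\psi$ on $\theta Q$. The maximum is attained at a vertex, so for $m>0$ we have
$$\langle P,e^\psi m\rangle\ \ge\ \Big(\min_{v\text{ vertex}}P_vm_v\Big)e^{\hat\psi}-\Big(\sum_\alpha|P_\alpha|m_\alpha\Big)e^{\theta\hat\psi}.\tag{2.1}$$

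The next lemma is also proved in the Appendix. Its only purpose is to make $W$ a spectrahedral shadow.

**Lemma 2.** *There is a spectrahedral shadow $\mathcal H\subseteq S$ which contains $\exp(\mathrm{Aff})$, is closed under products, and satisfies*
$$\langle P,ne^\psi\rangle\ge\tfrac12n_0e^{\psi(0)}$$
*for all positive $n\in\mathcal H$ and all $\psi\in\mathcal Z_d$.* $\square$

Define the multiplicative semigroup
$$\mathcal G=\{\,ne^\psi\mid n\in\mathcal H\cap S^\circ,\ n_0=1,\ \psi\in\mathcal Z_d,\ \psi(0)=0\,\}\subseteq S^\circ.$$

**Lemma 3.** *There are $L>\omega(\Phi)$, $\kappa>0$, and a Laurent polynomial $g$ on $\mathbb R^A$ with the properties below, where $\Omega=\{m\in S^\circ\mid\omega(m)\le L+1\}$.*

1. *$g(e^\ell m)=e^{\ell(0)}g(m)$ for all $\ell\in\mathrm{Aff}$.*
2. *At each point of $\Omega$ the Hessian of $g$ is negative definite on $\{v\mid v_0=0\}$.*
3. *$g(um)\ge g(m)+\kappa m_0\,\omega(u)$ whenever $u\in\mathcal G$ and $m,um\in\Omega$.*
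4. *$g(\mathbf 1)>0>g(\Phi)$, and $g(m)>0$ for all $m\in\Omega$ with $\omega(m)\ge L$.*

**Proof** For $m>0$ let
$$h(m)=\inf_{u\in\mathcal G}\langle P,um\rangle .$$
By (2.1), $h$ is finite. It is concave and positively homogeneous, and $h(um)\ge h(m)$ for $u\in\mathcal G$. Since $e^{\pm\ell}\in\mathcal G$ for linear $\ell$, it satisfies (1). Also $h(\mathbf 1)\ge1/2$ and $h(\Phi)<0$.

Let $G(m)=m_0e^{\omega(m)}$ be the geometric mean of the components of $m$. Take a smooth probability density $\chi$ supported near $0\in\mathbb R^A$, and a small $\eta>0$. Put
$$h_1(m)=\int h(e^\xi m)\chi(\xi)\,d\xi+\eta\,G(m).$$
The integral is smooth, because it is a convolution in $\log m$. It is concave, satisfies (1), and does not decrease under $\mathcal G$. The function $G$ satisfies (1) and (2). For $m\in S^\circ$ and $u\in\mathcal G$ it also satisfies
$$G(um)=G(m)e^{\omega(u)}\ge G(m)+m_0\,\omega(u).$$
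So $h_1$ satisfies (1)–(3) with $\kappa=\eta$, for every $L$. If the support of $\chi$ and $\eta$ are small, then $h_1(\mathbf 1)>0>h_1(\Phi)$.

Suppose $m\in S^\circ$, $m_0=1$ and $u\in\mathcal G$. Then $um=e^\psi$ with $\psi$ convex and $\hat\psi\ge J(\psi)\ge\omega(m)$. Applying (2.1) with $e^\xi$ in place of $m$ shows that $h_1(m)>0$ when $\omega(m)$ is large. Thus $h_1$ satisfies (4) for a large $L$.

It remains to make $h_1$ algebraic. Let $\gamma_1,\gamma_2,\dots$ be an integral basis of $\mathrm{Aff}^\perp\subseteq\mathbb R^A$, and let $y_i(m)=m^{\gamma_i}$. By (1) we have $h_1(m)=m_0H(y(m))$ with $H$ smooth. By (1.2), $\Omega$ is the product of $\exp(\mathrm{Aff})$ and a compact subset of $\Omega$. So $\log y(\Omega)$ lies in a compact ball $D$.

Approximate $H$ on $\exp D$ in the $C^2$ norm by a polynomial $\tilde H$, and set $g(m)=m_0\tilde H(y(m))$. Then (1) holds, and (2) and (4) persist by compactness. The function $(\tilde H-H)\circ\exp$ has an arbitrarily small Lipschitz constant on $D$. By (1.2), $\|\log y(u)\|$ is at most a constant times $\omega(u)$. So (3) persists with $\kappa=\eta/2$. $\square$

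We now define
$$M=\{m\in S^\circ\mid\omega(m)\le L,\ g(m)\ge0\},\qquad S'=\{m\in S\mid m_0\le e^{-L}G(m)\},$$
and
$$W=M\cup S'.$$
The cone $S'$ is SOC representable. Its positive elements are the $m\in S^\circ$ with $\omega(m)\ge L$.

**Lemma 4.** *$W$ is a closed convex semialgebraic cone, invariant under multiplication by $\exp(\mathrm{Aff})$. It contains $\mathbf 1$ but not $\Phi$.*

**Proof** Only closedness and convexity need an argument. If $m\in S$ has a zero component, then $m_0^2\le m_\alpha m_{-\alpha}$ gives $m_0=0$, so $m\in S'$. Hence
$$S\setminus W=\{m\in S^\circ\mid\omega(m)<L,\ g(m)<0\}.$$
This set is open in $S$, so $W$ is closed.

The convex cone $S'$ has positive elements, so $W\cap S^\circ$ is dense in $W$. It thus suffices to prove that $W\cap S^\circ$ is convex. Suppose a segment with ends in this set meets $S\setminus W$, and take a maximal open subsegment outside $W$. Its closure lies in $\Omega$, and $g\ge0$ at its ends by the definition of $M$ and Lemma 3(4). By Lemma 3(2) and homogeneity, $g$ is concave along it. So $g\ge0$ on the subsegment, a contradiction. $\square$

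## 3 Why the cone cannot be represented by small cones

**Proof of Theorem 1, part (3)** Suppose $W$ has a representation (1.1) by definable cones $K_i$ of dimension at most $k$. Replace their product by its smallest face that contains all feasible values of $\Lambda$. This face is a product of faces, which are definable. So we may assume that the range of $\Lambda$ meets the relative interior of the product. By [15, Corollary 16.3.2], the dual of the feasible cone of pairs $(x,y)$ is then $\Lambda^*(K_1^*\times\dots\times K_N^*)$.

By Lemma 4 there is $P'\in W^*$ with $\langle P',\Phi\rangle<0$. For $t,t'\in\mathbb R^r_{>0}$ we have $(t^\alpha)_\alpha\in W$ and $(P'_\alpha t'^{-\alpha})_\alpha\in W^*$. Definable choice gives definable maps $a_i(t)\in K_i$ and $b_i(t')\in K_i^*$ such that
$$\sum_\alpha P'_\alpha(t/t')^\alpha=\sum_{i=1}^Nf_i(t,t'),\qquad f_i(t,t')=\langle a_i(t),b_i(t')\rangle\ge0.\tag{3.1}$$
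Every finite submatrix of the kernel $f_i$ has rank at most $k$.

Multiply the first components of $t$ and $t'$ by $s$, and let $s\to\infty$. The left side of (3.1) does not change, so each $f_i$ stays bounded. By o-minimality it converges pointwise. The limits are definable and nonnegative, have rank at most $k$, and have the same sum. They are also invariant under this scaling.

Repeat this step for the other components. We obtain functions $F_i\ge0$ with
$$\sum_\alpha P'_\alpha e^{\langle\alpha,w\rangle}=\sum_iF_i(w),\tag{3.2}$$
such that $F_i\circ\log$ is definable and the translates of $F_i$ span a space $E_i$ of dimension at most $k$.

By cell decomposition, $F_i$ is $C^1$ on a dense open set. So a basis of $E_i$ consisting of translates is $C^1$ near some common point. Then all translates are $C^1$ near that point, which means that $F_i$ is $C^1$ everywhere.

Each derivative $\partial_vF_i$ is a pointwise limit of elements of $E_i$, so it lies in $E_i$. The kernel of $v\mapsto\partial_vF_i$ therefore has codimension at most $k$. In other words, $F_i$ is a nonnegative function of $k$ linear forms.

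By (3.2), $F_i$ is $|\rho|$-integrable. Lemma 1(3) now gives
$$\langle P',\Phi\rangle=\sum_i\int F_i\,d\rho\ge0,$$
a contradiction. $\square$

## 4 Representations of low dimensional subsets

Let $\pi:\mathbb R^r\to\mathbb R^s$ be a surjective rational linear map, scaled so that $\pi Q\supseteq[-2,2]^s$. We allow $s=0$. Put
$$E_\pi=\{\ell\circ\pi\mid\ell\text{ is affine}\}\subseteq\mathrm{Aff}.$$
The next lemma represents $W$ exactly near a whole orbit of $\exp E_\pi$.

**Lemma 5.** *Let $c\in M$. Assume that either (a) $s\le d$, or (b) $\pi$ is the identity. Then there are a neighborhood $U$ of $c$ and a convex cone $W'$ with*
$$\exp(E_\pi)\,(M\cap U)\subseteq W'\subseteq W.$$
*In case (a), $W'$ is SOC representable. In case (b), it is a spectrahedral shadow.*

**Proof** Write $\bar\alpha=\pi\alpha$ and $B=\pi A\cup\{\pm e_j,\pm2e_j\mid j=1,\dots,s\}$, where the $e_j$ are unit vectors. Then $B\subseteq\operatorname{conv}\pi A$. For $n\in\mathbb R^B$ write $\bar n=n\circ\pi\in\mathbb R^A$.

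Call $n$ *admissible* if $n\in S(B)$ and, in case (b), also $\bar n\in\mathcal H$. The admissible vectors form a convex cone. It contains the vectors $(t^\beta)_{\beta\in B}$ for $t\in\mathbb R^s_{>0}$, and is invariant under multiplication by them. If $n$ is admissible and positive with $n_0=1$, then $\bar n\in\mathcal G$.

*Step 1: local coordinates.* Differentiating the identity in Lemma 3(1) gives
$$\sum_\alpha m_\alpha\partial_\alpha g(m)=g(m),\qquad\sum_\alpha\bar\alpha\,m_\alpha\partial_\alpha g(m)=0.\tag{4.1}$$
Let $a_\alpha=c_\alpha\partial_\alpha g(c)$. Every positive admissible $n$ satisfies
$$\sum_\alpha a_\alpha(n_{\bar\alpha}-n_0)\ge\kappa c_0J(\bar n).\tag{4.2}$$
To see this, scale so that $n_0=1$, apply Lemma 3(3) at $c$ with $u=\mathbf 1+\delta(\bar n-\mathbf 1)$, and let $\delta\downarrow0$.

Now put $n_\beta=e^{\delta\langle w,\beta\rangle}$ in (4.2) and compare the second order terms. We get $\sum_\alpha a_\alpha\langle w,\bar\alpha\rangle^2>0$ for $w\ne0$. Consider the affine subspace
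$$\mathcal N=\Big\{\mu\in\mathbb R^A\ \Big|\ \mu_0=c_0,\ \sum_\alpha\bar\alpha\,\partial_\alpha g(c)\,\mu_\alpha=0\Big\}.$$
It contains $c$ and has codimension at most $s+1$. By the last inequality, no nonzero vector $\ell c$ with $\ell\in E_\pi$ is parallel to it. Hence
$$(\ell,\mu)\mapsto e^\ell\mu\ \text{ is a local diffeomorphism }E_\pi\times\mathcal N\to\mathbb R^A\text{ at }(0,c).\tag{4.3}$$

By Lemma 3(2), we can choose linear forms $z_i$ which are coordinates on $\mathcal N$ and turn $-\frac12\nabla^2g(c)$ into $\sum z_i^2$ along $\mathcal N$. The Laurent polynomial
$$D(\mu,m)=\langle\nabla g(m),\mu\rangle-g(\mu)$$
vanishes to second order on $\mu=m$. So it lies in the square of the ideal generated by the $\mu_\alpha-m_\alpha$. For positive $\mu,m\in\mathcal N$ we can therefore write
$$D(\mu,m)=\sum_{i,j}b_{ij}(\mu,m)\Delta_i\Delta_j,\qquad\Delta_i=z_i(\mu-m),\tag{4.4}$$
where $(b_{ij})$ is a symmetric matrix of Laurent polynomials that equals the identity at $(c,c)$. Let $\mathcal F$ consist of $1$ and the Laurent monomials in $\mu$ that occur in the $b_{ij}$.

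*Step 2: the cone $W'$.* Fix a small $\epsilon>0$. Let $\lambda$ be a linear functional on functions of $(t,\mu)$, where $t\in\mathbb R^s_{>0}$ and $\mu\in\mathcal N$ is positive. Its domain is the finite dimensional space spanned by the products of the $t^\beta$, $\beta\in B$, with Laurent monomials in $\mu$ up to a sufficiently large degree. Set
$$n_\beta=\lambda(t^\beta),\qquad m_\alpha=\lambda(t^{\bar\alpha}\mu_\alpha).$$
Impose the following constraints, for all indices and all independent choices of signs.

- **(C1)** $n$ is admissible, $m\in S$, and $\lambda(g(\mu))\ge0$.
- **(C2)** The vector with components $\lambda\big((\epsilon\pm(\mu_\alpha-c_\alpha))\,t^\beta\big)$, $\beta\in B$, is in $S(B)$.
- **(C3)** $\lambda\big((\epsilon\pm(f(\mu)-f(c)))\,(a+b\,(z_i\pm z_j)(\mu))^2\big)\ge0$ for all $f\in\mathcal F$ and $a,b\in\mathbb R$.
- **(C4)** $\lambda\big((a\mu_\alpha+b\,t_j^{\pm1})^2\big)\ge0$ for all $a,b\in\mathbb R$.

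Let $W'$ be the set of the resulting vectors $m$. Constraints (C3) and (C4) say that finitely many $2\times2$ matrices are positive semidefinite. So $W'$ has a representation of the claimed type.

Evaluation at $(t,\mu)$ satisfies the constraints when $\mu\in M\cap\mathcal N$ is close to $c$. By (4.3), this gives the first inclusion of the lemma. The constraints are also preserved by scaling $\lambda$ and by rescaling the components of $t$. These operations multiply $m$ by an arbitrary element of $\exp E_\pi$.

It remains to prove that $m\in W$ if $\epsilon$ is small. The constants in $O(\cdot)$ below do not depend on $\epsilon$ or $\lambda$.

*Step 3: reduction to $m$ near $c$.* Since $W$ is closed, we may add to $\lambda$ a small multiple of evaluation at $(\mathbf 1,c)$, and assume $n>0$ and $m>0$. Scale so that $n_0=1$. If $\omega(m)\ge L$, then $m\in S'$. So assume $\omega(m)<L$; we must prove $g(m)\ge0$.

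By (C2) we have $|m_\alpha-c_\alpha n_{\bar\alpha}|\le\epsilon n_{\bar\alpha}$. Hence $\log m=\log(\bar nc)+O(\epsilon)$, and $\bar nc\in\Omega$.

Suppose $\omega(\bar n)\ge\sqrt\epsilon$. Then Lemma 3(3) gives $g(\bar nc)/c_0\ge\kappa\sqrt\epsilon$. The ratio $g(m)/m_0$ is a smooth function of $\log y(m)$, which is bounded on $\Omega$. So
$$g(m)/m_0\ge\kappa\sqrt\epsilon-O(\epsilon)>0.$$

Suppose instead that $\omega(\bar n)<\sqrt\epsilon$. By (1.2), $\log\bar n$ is within $O(\sqrt\epsilon)$ of $E_\pi$. We drop the normalization $n_0=1$, and use (4.3) and the invariance of the constraints to arrange
$$m\in\mathcal N,\qquad m=c+O(\sqrt\epsilon).$$

*Step 4: three estimates.* From now on $m$ is fixed, and the $\Delta_i$ are functions of $\mu$. Define
$$\sigma=\sum_i\lambda(\Delta_i^2),\qquad\tau=J(\bar n)\ge0.$$
By (C3),
$$\big|\lambda\big((f(\mu)-f(c))(\Delta_i\pm\Delta_j)^2\big)\big|\le\epsilon\,\lambda\big((\Delta_i\pm\Delta_j)^2\big).$$
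It follows that $\sigma\ge0$, that $\lambda(\Delta_i\Delta_j)=O(\sigma)$, and that $\lambda((f(\mu)-f(c))\Delta_i\Delta_j)=O(\epsilon\sigma)$. With (4.4) we get the first estimate:
$$\lambda(D(\mu,m))=\sigma+O(\sqrt\epsilon\,\sigma).\tag{4.5}$$

Call $q(t)=\sum_{\beta\in B}q_\beta t^\beta$ *flat* if $\sum q_\beta=0$ and $\sum q_\beta\beta=0$. Every $n'\in S(B)$ is the restriction of a convex function. So for a fixed flat $q$, (1.2) gives $\langle q,n'\rangle=O(J(n'\circ\pi))$. Apply this to $n$, and to the two vectors in (C2), whose sum is $2\epsilon n$. We get the second estimate:
$$\lambda(q)=O(\tau),\qquad\lambda((\mu_\alpha-c_\alpha)q)=O(\epsilon\tau).\tag{4.6}$$
We use it for the flat functions $(t_j^{\pm1}-1)^2$, $\ t_j+t_j^{-1}-2$, and
$$q_\alpha(t)=t^{\bar\alpha}-1-\sum_j\bar\alpha_j(t_j-1).$$

Let $\delta_\alpha=\mu_\alpha/m_\alpha-1$. This is a combination of the $\Delta_i$ with bounded coefficients, so $\lambda(\delta_\alpha^2)=O(\sigma)$. Applying (C4) to $(\mu_\alpha/m_\alpha-t_j^{\pm1})^2$ gives
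$$2\lambda\big(\delta_\alpha(t_j^{\pm1}-1)\big)\le\lambda(\delta_\alpha^2)+\lambda\big((t_j^{\pm1}-1)^2\big)=O(\sigma+\tau).$$
The two left hand sides add up to $2\lambda(\delta_\alpha(t_j+t_j^{-1}-2))$, which is $O(\tau)$ by (4.6). So they are bounded from below as well. This is the third estimate:
$$\lambda\big(\delta_\alpha(t_j-1)\big)=O(\sigma+\tau).\tag{4.7}$$

*Step 5: conclusion.* Since $\mu,m\in\mathcal N$, identity (4.1) gives
$$\sum_\alpha\bar\alpha_j\partial_\alpha g(m)\mu_\alpha=\sum_\alpha\epsilon_{j\alpha}\delta_\alpha,\qquad\text{where }\ \epsilon_{j\alpha}=\bar\alpha_j\big(\partial_\alpha g(m)-\partial_\alpha g(c)\big)m_\alpha=O(\sqrt\epsilon).$$
Therefore, as functions of $(t,\mu)$,
$$\sum_\alpha\partial_\alpha g(m)\,t^{\bar\alpha}\mu_\alpha=g(\mu)+D(\mu,m)+\sum_\alpha\partial_\alpha g(m)\mu_\alpha q_\alpha(t)+\sum_{j,\alpha}\epsilon_{j\alpha}\delta_\alpha(t_j-1).$$
Apply $\lambda$. The left side becomes $g(m)$. By (4.6) and (4.1), the third term on the right becomes
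$$\sum_\alpha a_\alpha(n_{\bar\alpha}-n_0)+O(\sqrt\epsilon\,\tau).$$
Now (C1), (4.2), (4.5) and (4.7) give
$$g(m)\ge\sigma+\kappa c_0\tau-O(\sqrt\epsilon)(\sigma+\tau),$$
which is nonnegative for small $\epsilon$. $\square$

Next we show that case (a) covers every low dimensional set.

**Lemma 6.** *Let $X\subseteq M$ be semialgebraic of dimension at most $d$. Then $X$ is covered by finitely many of the sets $\exp(E_\pi)(M\cap U)$ from case (a) of Lemma 5.*

**Proof** Suppose not. Then some ultrafilter on $X$ contains the complements of all these sets. All limits below are taken along it. Define the lattice
$$\Gamma=\{\gamma\in\mathbb Z^A\mid0<\lim m^\gamma<\infty\}.$$

Take any $d+1$ linearly independent vectors in $\mathbb Z^A$. The corresponding monomials satisfy a nontrivial polynomial equation on $X$. No term of this equation can dominate all the others in the limit, so the ratio of some two terms has a finite nonzero limit. Hence $\Gamma$ meets every sublattice of rank $d+1$ nontrivially, and $\dim\Gamma^\perp\le d$.

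Since $\log y(M)$ is bounded, $\Gamma$ contains the $\gamma_i$ from the proof of Lemma 3. So $\Gamma^\perp$ is a rational subspace of $\mathrm{Aff}$, and $\Gamma^\perp\subseteq E_\pi$ for some $\pi$ with $s\le d$.

Write $m=e^\ell m'$ with $\ell\in\Gamma^\perp$ and $\log m'\in\operatorname{lin}\Gamma$. Then $m'\in M$, and $m'$ converges to a positive vector $c$. As $M$ is closed in the positive orthant, $c\in M$. The set that Lemma 5 assigns to $\pi$ and $c$ thus contains a member of the ultrafilter, a contradiction. $\square$

**Proof of Theorem 1, parts (1) and (2)** By (1.2), $M$ is the product of $\exp(\mathrm{Aff})$ and a compact subset of $M$. So finitely many cones from case (b) of Lemma 5 cover $M$. Since $W$ is convex, it equals the sum of these cones and $S'$. This proves (1).

Let $X\subseteq W$ be semialgebraic of dimension at most $d$. By Lemma 6, finitely many cones from case (a) cover $X\cap M$. Their sum with $S'$ is SOC representable, contains $X$, and lies in $W$.

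Finally, let $C$ have dimension at most $d$, and a representation (1.1) by semialgebraic cones. Choose a semialgebraic witness $y(x)$ for $x\in C$. If $K_i=W$, then the $i$th component of $\Lambda(x,y(x))$ ranges over a semialgebraic subset of $W$ of dimension at most $d$. Therefore
$$\text{each factor }W\text{ can be replaced by an SOC representable subcone without changing }C.\tag{4.8}$$
When all factors equal $W$, this shows that $C$ is SOC representable. $\square$

**Proof of Corollary 1** Suppose $\mathcal L$ exists. Let $d$ and $k$ bound the dimensions in $\mathcal L$ and $\mathcal K$, and take $W$ from Theorem 1. It is not $\mathcal K$-representable, so it has a minor $C\in\mathcal L$. By part (2), $C$ is also a minor of $\mathcal S^2_+$. But $\mathcal S^2_+$ is $\mathcal K$-representable, so it has no minor in $\mathcal L$. $\square$

**Proof of Corollary 2** Choose $W_i$ inductively from Theorem 1, with
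$$d=k=\max\{3,\dim W_1,\dots,\dim W_{i-1}\}.$$
Suppose $W_i$ is represented by $\mathcal S^2_+$ and the other $W_j$. By (4.8), we can eliminate all $W_j$ with $j>i$ in favor of copies of $\mathcal S^2_+$. What remains contradicts part (3) for $W_i$.

So for finite sets $I$ and $I'$, the cone $\mathcal S^2_+\times\prod_{i\in I}W_i$ is a minor of $\mathcal S^2_+\times\prod_{i\in I'}W_i$ exactly when $I\subseteq I'$. Every finite partial order embeds in this inclusion order. $\square$

## A Appendix

**Proof of Lemma 1** Let $r=3n$ with $n$ large. Let $\alpha=(x,y,z)$ be a standard Gaussian vector in $(\mathbb R^n)^3$, with law $\gamma$. We write $\|\cdot\|_q$ for Gaussian $L^q$ norms.

*Step 1: a cubic form.* There are numbers $T_{ijl}=\pm1/(16\sqrt n)$ such that
$$p(\alpha)=\sum_{i,j,l}T_{ijl}x_iy_jz_l\quad\text{satisfies}\quad|p(x,y,z)|\le|x|\,|y|\,|z|.\tag{A.1}$$
Indeed, take random signs and a $1/4$-net of the unit sphere with at most $9^n$ points. By Hoeffding's inequality, $|p|\le1/4$ on all triples from the net with probability at least $1-2\cdot729^ne^{-8n}>0$. The norm of a trilinear form is at most four times its maximum absolute value on these triples. Note that $\mathbb Ep^2=n^2/256$.

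*Step 2: the signed measure.* Let $\rho$ be the image of $N(0,2I)-\epsilon p\gamma$ under $w\mapsto w/\sqrt r$. It has total mass one. Since $p$ is multilinear, the Laplace transform of $p\gamma$ is $p(a)e^{|a|^2/2}$. Hence
$$\Phi(\alpha)=e^{|\alpha|^2/r}-\epsilon r^{-3/2}p(\alpha)e^{|\alpha|^2/(2r)}.$$

Project $p\gamma$ orthogonally onto a subspace of dimension at most $k$. Comparing Laplace transforms shows that its density with respect to the Gaussian measure arises from the restriction of $p$ by replacing monomials with Hermite polynomials. By (A.1), this density is at most $C_k(1+|w|^3)$ in absolute value, with $C_k$ independent of $n$.

So some $\epsilon>0$, depending only on $k$, makes all these projections of $N(0,2I)-\epsilon p\gamma$ nonnegative. This proves (3). For some $\epsilon_1>0$ independent of $n$, and for large $n$, we also have
$$\mathbb E[p\Phi]\le-\epsilon r^{-3/2}\,\mathbb Ep^2=-\epsilon_1\sqrt n,\qquad1\le\mathbb E\Phi(8\alpha)=(1-128/r)^{-r/2}<e^{65}.\tag{A.2}$$

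*Step 3: the main estimate.* We claim that for every $\eta>0$ and all sufficiently large $n$,
$$|\mathbb E[pe^\psi]|\le\eta\sqrt n\ \mathbb Ee^{\psi(8\alpha)}\qquad\text{for all }\psi\in\mathcal Z_d.\tag{A.3}$$
In this step $C$ denotes constants that depend only on $d$, and $C_s$ may also depend on a parameter $s\in(0,1]$.

Let $\xi$ be standard Gaussian in $\mathbb R^d$. Let $\mathcal C$ be the set of convex functions $f\ge0$ on $\mathbb R^d$ with $f(0)=0$ and $\mathbb Ef(8\xi)=1$. At any point, $f$ is at most its mean over the surrounding unit ball, and $|\nabla f|$ is at most its maximum over that ball. So, almost everywhere,
$$f(v)+|\nabla f(v)|\le Ce^{|v|^2/64}.\tag{A.4}$$
Let $f^s(v)=\mathbb Ef(v+s\xi)$. Then $f^s$ and its gradient are bounded by $Ce^{|v|^2/32}$. Its second and third derivatives are bounded by $C_se^{|v|^2/32}$. These bounds are in $L^4$.

We have
$$\vartheta(s):=\sup_{f\in\mathcal C}\big(\|f^s-f\|_4+\|\nabla f^s-\nabla f\|_4\big)\to0\quad\text{as }s\to0.$$
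Indeed, let $f_j\in\mathcal C$ and $s_j\to0$. By (A.4), along a subsequence, $f_j$ and $f_j^{s_j}$ converge locally uniformly to the same convex function. Their gradients then converge to its gradient almost everywhere [15, Theorems 24.5 and 25.5], and dominated convergence applies.

To prove (A.3), we may assume $\psi(0)=0$ and $V:=\mathbb Ee^{\psi(8\alpha)}<\infty$. Subtracting supporting linear functions from the summands of $\psi$, we can write
$$\psi(\alpha)=\langle w,\alpha\rangle+\sum_ia_if_i(\Pi_i\alpha),$$
where $a_i>0$, $f_i\in\mathcal C$, and $\Pi_i$ has orthonormal rows. Jensen's inequality gives $\sum a_i\le\log V$, and $\psi\ge\langle w,\cdot\rangle$ gives $32|w|^2\le\log V$. Thus
$$|w|+\sum_ia_i\le2l,\qquad\text{where }l=1+\log V.$$

Let $\psi^s(\alpha)=\mathbb E_{\alpha'}\psi(\alpha+s\alpha')$, where $\alpha'$ is an independent copy of $\alpha$. This replaces each $f_i$ by $f_i^s$, and $\psi^s\ge\psi$. By convexity,
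$$\|e^{\psi^s}\|_4^4\le\mathbb Ee^{\psi(4\sqrt{1+s^2}\,\alpha)}\le V.$$
The last inequality holds because $c\mapsto\mathbb Ee^{\psi(c\alpha)}$ is even and convex.

We first treat $\psi^s$. Each of its first three derivative tensors is a combination of tensor products of unit vectors. The absolute values of the coefficients sum to at most
$$N(\alpha)=|w|+C\sum_ia_i\sum_{j=1}^3|\nabla^jf_i^s(\Pi_i\alpha)|,$$
and $\|N\|_4\le C_sl$. Three Gaussian integrations by parts, (A.1), and Hölder's inequality give
$$|\mathbb E[pe^{\psi^s}]|=|\mathbb E[p(\partial)e^{\psi^s}]|\le\mathbb E\big[e^{\psi^s}(N+3N^2+N^3)\big]\le C_sV^{1/4}l^3.\tag{A.5}$$

Next we treat $F=e^{\psi^s}-e^\psi$. Let $b=(\nabla_xp,0,0)$. One integration by parts gives $\mathbb E[pF]=\mathbb E\langle\nabla F,b\rangle$.

For a unit vector $v$, the function $\langle v,b\rangle$ is a bilinear form in $(y,z)$ of norm at most one. Its fourth moment is thus at most $3\mathbb E|z|^4\le9n^2$. In particular $\|\Pi_ib\|_4\le C\sqrt n$. Summing over $i$, we get
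$$\|\langle\nabla\psi,b\rangle\|_2\le Cl\sqrt n,\qquad\|\langle\nabla\psi^s-\nabla\psi,b\rangle\|_2\le C\vartheta(s)l\sqrt n,\qquad\|\psi^s-\psi\|_4\le\vartheta(s)l.$$
We have $\nabla F=F\nabla\psi+e^{\psi^s}(\nabla\psi^s-\nabla\psi)$ and $0\le F\le e^{\psi^s}(\psi^s-\psi)$. So Hölder's inequality yields
$$|\mathbb E[pF]|\le C\vartheta(s)\sqrt n\,V^{1/4}l^2.\tag{A.6}$$

By (A.5) and (A.6), $|\mathbb E[pe^\psi]|\le(C\vartheta(s)\sqrt n+C_s)V$. Choosing first $s$ and then $n$ proves (A.3).

*Step 4: passing to finitely many exponents.* Take $\eta=\epsilon_1e^{-65}/10$, fix a large $n$, and put $\kappa_0=\eta\sqrt n$. Constants may now depend on $r$.

The proof of (A.4) bounds $e^\psi$ and its gradient by a constant times $e^{|\alpha|^2/64}\,\mathbb Ee^{\psi(8\alpha)}$. Restrict $p\gamma$ to a large cube $Q_1=[-R_1,R_1]^r$, with $R_1\ge1$ an integer, and move its mass to a fine rational grid. By (A.2) and (A.3), we get a finitely supported signed measure $q$ on $Q_1$ with
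$$|\langle q,e^\psi\rangle|\le2\kappa_0\mathbb Ee^{\psi(8\alpha)}\quad(\psi\in\mathcal Z_d),\qquad\langle q,\Phi\rangle+10\kappa_0\mathbb E\Phi(8\alpha)<0.\tag{A.7}$$

Let $\mathcal V$ be the vertex set of $2Q_1$. Choose $\delta>0$ with $\delta\sum_{v\in\mathcal V}\Phi(v)\le\kappa_0$. Let $\psi\in\mathcal Z_d$ with $\psi(0)=0$, and put $\mu=\max_{\mathcal V}\psi$. Since $\psi\le\mu/2$ on $Q_1$, there is $\mu_0$ such that
$$|\langle q,e^\psi\rangle|\le\delta\sum_{v\in\mathcal V}e^{\psi(v)}\quad\text{whenever }\mu\ge\mu_0.\tag{A.8}$$

Suppose $\mu<\mu_0$. Write $\psi=\langle w,\cdot\rangle+\sum\psi_i$, where each $\psi_i\ge0$ is a convex function of $d$ linear forms. Replace $\psi_i$ by the supremum of its supporting affine functions at points of $Q_1$. The new function depends on the same linear forms, and its Lipschitz constant is at most $\max_{2Q_1}\psi_i\le\sum_{v\in\mathcal V}\psi_i(v)$.

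This produces $\tilde\psi\in\mathcal Z_d$ with $\tilde\psi\le\psi$ and $\tilde\psi=\psi$ on $Q_1$. Since $|w|\le\mu_0$ and $\sum_i\sum_{v\in\mathcal V}\psi_i(v)\le2^r\mu_0$, its Lipschitz constant is at most $(2^r+1)\mu_0$.

Now discretize the law of $8\alpha$ finely enough for this Lipschitz constant. We get a measure $\nu\ge0$ with finite rational support, independent of $\psi$, such that
$$\mathbb Ee^{\tilde\psi(8\alpha)}\le\langle\nu,e^{\tilde\psi}\rangle+1,\qquad\langle\nu,\Phi\rangle\le2\,\mathbb E\Phi(8\alpha).$$
Applying (A.7) to $\tilde\psi$ gives
$$|\langle q,e^\psi\rangle|\le2\kappa_0\big(\langle\nu,e^\psi\rangle+1\big)\quad\text{whenever }\mu<\mu_0.\tag{A.9}$$

Write $[v]$ for the unit mass at $v$, and put
$$P=\kappa_0^{-1}\Big(q+\delta\sum_{v\in\mathcal V}[v]\Big)+2\nu+3[0].$$
Then (A.8) and (A.9) give (2), and (A.7) gives (4). Finally, add tiny positive masses at the vertices of a large integral cube $Q$ that contains the support of $P$ in its interior. Let $A$ consist of $0$, the new support, and its negative. $\square$

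**Proof of Lemma 2** We use the theorem of Widder and Devinatz [5, 19]. It states that if $F$ is continuous on an open box, and the kernel $F((\alpha+\beta)/2)$ is positive semidefinite, then $F$ is the Laplace transform of a nonnegative measure there.

Let $A_j=Q\cap(j!)^{-1}\mathbb Z^r$ and $A_j'=Q\cap(2\cdot j!)^{-1}\mathbb Z^r$. For large $j$ both contain $A$. Let $\mathcal H_j$ consist of the restrictions to $A$ of those $n\in S(A'_j)$ with
$$\big(n_{(\alpha+\beta)/2}\big)_{\alpha,\beta\in A_j}\succeq0.$$
This is a spectrahedral shadow in $S$, and it contains $\exp(\mathrm{Aff})$. By the Schur product theorem, it is closed under products. We show that some $\mathcal H_j$ satisfies the required inequality.

Suppose not. Then for all large $j$ there are $n^j$ as above with $n_0^j=1$, and $\psi_j\in\mathcal Z_d$ with $\psi_j(0)=0$, such that $\langle P,n^je^{\psi_j}\rangle<1/2$. By the symmetry of $A_j'$, the vector $n^j$ is positive. So $n^j=e^{\varphi_j}$ with $\varphi_j$ convex. Moving a linear function from $\varphi_j$ to $\psi_j$, we may assume $\varphi_j\ge0$.

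By (2.1), the functions $\varphi_j+\psi_j$ are uniformly bounded on $Q$. Since $J(\varphi_j)\le J(\varphi_j+\psi_j)$, so are the $\varphi_j$ by (1.2), and hence so are the $\psi_j$. Pass to a subsequence on which $n^j\to n$ and $\psi_j\to\psi$ on $A$, and $\varphi_j\to\varphi$ locally uniformly on $\operatorname{int}Q$.

The kernel $e^{\varphi((\alpha+\beta)/2)}$ is positive semidefinite on rational points, and so on all of $\operatorname{int}Q$. Thus $e^\varphi$ is the Laplace transform there of a probability measure $\nu$.

For $\alpha\in A$ on the boundary of $Q$ and $0<s<1$, convexity gives $e^{\varphi(s\alpha)}\le n_\alpha^s$. By Fatou's lemma, $\int e^{\langle\alpha,w\rangle}d\nu(w)\le n_\alpha$. Since $P\ge0$ on the boundary, Lemma 1(2) yields
$$\tfrac12\ge\langle P,ne^\psi\rangle\ge\int\langle P,e^{\psi+\langle\cdot,w\rangle}\rangle\,d\nu(w)\ge1,$$
a contradiction. $\square$

## References

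[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.

[3] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. *J. Eur. Math. Soc.*, published online, 2024.

[4] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM J. Optim.*, 26, 2016.

[5] A. Devinatz. The representation of functions as Laplace–Stieltjes integrals. *Duke Math. J.*, 22, 1955.

[6] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[7] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 11, 1959.

[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175, 2019. arXiv:1610.04901.

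[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

[10] J. W. Helton and J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.*, 20, 2009.

[11] V. Klee. Some characterizations of convex polyhedra. *Acta Math.*, 102, 1959.

[12] A. Neyman. Representation of $L_p$-norms and isometric embedding in $L_p$-spaces. *Israel J. Math.*, 48, 1984.

[13] G. Pataki. Bad semidefinite programs: they all look the same. *SIAM J. Optim.*, 27, 2017. arXiv:1112.1436.

[14] N. Robertson and P. D. Seymour. Graph minors. XX. Wagner's conjecture. *J. Combin. Theory Ser. B*, 92, 2004.

[15] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[16] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30, 2020. arXiv:1902.06401.

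[17] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

[18] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5, 2021. arXiv:2004.04196.

[19] D. S. Shucker. Extensions and generalizations of a theorem of Widder and of the theory of symmetric local semigroups. *J. Funct. Anal.*, 58, 1984.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.
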